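# Staircase State-Space Search: Simulating Weighted A\* with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted A\* reopens a state whenever it finds a cheaper path to it, and it can spend almost all of its time doing so. Exponential-binary search repairs this for optimal search, but its single $f$-bound gives up the greediness that makes suboptimal search fast. This paper introduces staircase search, which uses a descending sequence of bounds instead. Suppose that weighted A\*, with ties broken by a fixed order on states, expands $N$ distinct states, and that the heuristic is integer-valued and below $H$ on these states. Staircase search deterministically finds a solution of the same cost with $O(N\log^2N\log^2H)$ expansions. For bounded branching, its runtime is $N\,\mathrm{polylog}(NH)$. The heuristic need not be consistent or admissible, and action costs may be arbitrary non-negative reals. The result covers every priority $g+\varphi(h)$ with $\varphi$ strictly increasing. Under the $k$-cycle hypothesis, no other smooth priority with positive partial derivatives allows runtime $O(N^{2-\varepsilon})$ for all heuristics, apart from monotone transformations of these. Neither does focal search.

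## 1 Introduction and Motivation

When a problem is too large to solve optimally, the usual remedy is to trust the heuristic more. Weighted A\* [Pohl, 1970] orders states by $g+w\cdot h$, and searches with learned heuristics often drop admissibility altogether. In both cases a state can be expanded before its cheapest path is known. Reopening such states protects solution quality, but a search that visits $N$ states may then need $\Theta(N^2)$ expansions, even when all costs and heuristic values are polynomially bounded.

For optimal search, Sturtevant and Helmert [2019] reduced this overhead to a logarithmic factor, and they named suboptimal search as a direction for further work. Their algorithm looks for one good $f$-bound and then expands everything beneath it. Weighted A\* is useful because it does *not* expand everything beneath its highest $f$-value, so a direct transfer can be exponentially slower than the algorithm it is meant to repair. The right benchmark is the number of distinct states that weighted A\* actually expands.

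This paper shows that this benchmark can be met on every instance, up to a factor polylogarithmic in $N$ and in the range $H$ of an integer-valued heuristic. Our algorithm, *staircase search*, reaches the same goal state at the same cost as weighted A\* with a fixed tie-breaking order, using $O(N\log^2N\log^2H)$ expansions.

The progress of weighted A\* can be described by a descending sequence of $f$-bounds, and any such sequence can be searched without re-expansions. The sequence may have $N$ entries, so we cannot afford a separate binary search for each. Instead we recursively halve the range of heuristic values. Each subproblem guesses its own size, uses the guess to predict the results of expensive searches, and checks the predictions in batches. Each failed check is one step of an exponential-binary search for the size, so few checks fail.

Section 2 gives definitions and earlier results, and Section 3 develops and analyzes the algorithm. Section 4 proves conditional lower bounds that determine which smooth priority functions admit such a result.

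## 2 State-Space Search

A state space has a finite set of states $S$, transitions with non-negative real costs, an initial state $s_0$ and a set of goal states. Each state has at most $\beta$ outgoing transitions. A heuristic is any function $h:S\to\mathbb N_0$. Throughout, $\log x$ means $\log_2\max(x,2)$.

**Black-Box Algorithms and Cost Measures.** We use the black-box heuristic search (BBHS) model of Sturtevant and Helmert [2019]. An algorithm obtains states only by asking for $s_0$ or by *expanding* a state it already has, which reveals the outgoing transitions and their costs. Goal tests, heuristic evaluations, comparisons of states, and additions, subtractions and comparisons of numbers take unit time. Storing successor lists makes re-expansions disappear from the count without saving the work of propagating costs. We therefore bound runtime as well as expansions.

**Weighted A\*.** Fix a strictly increasing function $\varphi:\mathbb N_0\to\mathbb R$, computable in unit time, and a total order on states. WA\* keeps a label $g(s)$ for each generated state. It repeatedly selects the open state with least $g(s)+\varphi(h(s))$, breaking ties by the order. If this state is a goal, WA\* stops. Otherwise it closes and expands the state, and it opens or reopens each successor whose label strictly improves.

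The choice $\varphi(x)=x$ gives A\*, and $\varphi(x)=wx$ gives weighted A\*. Fixed-point and floating-point heuristics are covered by letting $\varphi$ decode their bit patterns. We write $N$ for the number of distinct states WA\* expands and $H$ for a strict upper bound on their heuristic values.

**Bounds for Optimal Search.** With an inconsistent heuristic, A\* can need exponentially many expansions [Martelli, 1977]. The algorithms B and B′ reduce the worst case to quadratic, which is attained on graphs with polynomially bounded numbers [Martelli, 1977; Mérő, 1984].

For admissible heuristics and integer costs, exponential-binary graph search (EBGS) needs $O(S_+\log C^*)$ expansions [Sturtevant and Helmert, 2019]. Here $C^*$ is the optimal cost and $S_+$ counts the states that have a goal-free path with $g+h\le C^*$. The IBEX framework [Helmert et al., 2019] subsumes this result and the related work of Orseau et al. [2019]. It handles real costs at the price of a logarithmic dependence on the gaps between $f$-values.

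**Bounds for Suboptimal Search.** With a consistent heuristic, weighted A\* keeps its quality guarantee without reopening [Likhachev et al., 2003], and Chen and Sturtevant [2019; 2021] characterize the priority functions with this property. Without consistency the guarantee can fail [Valenzano et al., 2014], and the repair policies of Sepetnitsky et al. [2016] return to re-expanding states. Propagating cost improvements after every new state, in the manner of Bagchi and Mahanti [1985], gives a quadratic bound. To our knowledge no general bound subquadratic in $N$ was known, even for polynomially bounded integers.

A single $f$-bound does not give one. Take a complete binary tree of depth $n$ with unit costs and one goal leaf. At depth $i$, let $h=n-i$ on the solution path and $h=n-i+1$ elsewhere. This heuristic is consistent, and WA\* with $w=2$ expands $n$ states. However, the root has priority $2n$, and no state of depth at least 2 has a higher priority. A Dijkstra search with any bound that admits the root therefore expands at least $2^{n-2}$ states.

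**Related Techniques.** Describing best-first search by successive maxima of its priority is an established idea. It appears in the analysis of Dechter and Pearl [1985], in the bounds of recursive best-first search [Korf, 1993], and in the benches of Heusner et al. [2017]. Lemma 2 is the version we need. We also use exponential search [Bentley and Yao, 1976]. Running an algorithm against an unknown threshold is the idea of parametric search [Megiddo, 1983], and our predictions follow the halving principle of mistake-bounded learning [Littlestone, 1988].

## 3 Staircase Search

### Staircase Bounds

A *key* is a pair of a real *value* and a *tag*, which is a state or the symbol $\bot$. Keys are ordered lexicographically, with $\bot$ below all states. Adding a number to a key adds it to the value. Let $\eta(s)=(\varphi(h(s)),s)$, so that WA\* selects the open state with least key $g(s)+\eta(s)$.

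A *bound* is a finite non-increasing sequence of keys $t=(t_1,t_2,\dots)$. Informally, a path must respect $t_1$ until it reaches the state whose key is exactly $t_1$, and from there on it must respect $t_2$. Bounds are ordered lexicographically, with a proper prefix being smaller. We write $t[j{:}]$ for the suffix starting at $t_j$, and $t-c$ for the result of subtracting $c\ge0$ from every entry. Neither operation increases a bound.

Our subproblems are called *tasks*. A task $T$ consists of a set of states, a source cost $\iota(s)\in[0,\infty]$ for each of them, and a *floor* $\lambda\in\mathbb N_0$. A *source* is a state with finite $\iota$. A path of $T$ starts at a source and stays within the states of $T$, and its cost includes the source cost. For a set $F$, let $g_F(s)$ be the least cost of a path of $T$ to $s$ whose earlier states all lie in $F$. The floor raises low heuristic values:
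$$\eta_T(s)=\max\{\eta(s),(\varphi(\lambda),\bot)\}.$$

A path *carries* a bound $t$ as follows. It arrives at its first state $s$ with $t-\iota(s)$, and every transition subtracts its cost. When it arrives at a state $s$ with bound $x$:

1. If $x$ is empty or $x_1<\eta_T(s)$, the path is *blocked*.
2. Otherwise, if $x_1=\eta(s)$, this entry is *consumed* and the path leaves with $x[2{:}]$.
3. Otherwise the path leaves with $x$.

A path that is never blocked is *$t$-feasible*. We write $X_T(t)$ for the set of end states of $t$-feasible paths.

These rules never increase the carried bound. They are also monotone. Let $x\le x'$ with $x$ not blocked. Then $x'$ is not blocked either. If $x'_1$ is consumed, then so is $x_1$, and the remaining suffixes are still in order. If it is not, then $x'$ is unchanged and remains the larger bound.

It follows that $t\le t'$ implies $X_T(t)\subseteq X_T(t')$. It also follows that Dijkstra's algorithm, selecting the largest carried bound first, computes $X_T(t)$ with one expansion per state. The paths it finds arrive at each of their states with the largest possible bound.

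To extend a bound $\sigma$ by a nonempty bound $\tau$, let $\sigma\oplus\tau$ consist of the entries of $\sigma$ that are at least $\tau_1$, followed by $\tau$. For empty $\tau$, let $\sigma\oplus\tau=\sigma$. The definition of the lexicographic order gives three facts:

- $\sigma\le\sigma\oplus\tau$.
- $\sigma\oplus\tau$ is strictly increasing in $\tau$.
- Every $t\ge\sigma$ equals $\sigma\oplus\tau$, where $\tau$ is what remains of $t$ after its longest common prefix with $\sigma$.

The next lemma says that searching with $\sigma\oplus\tau$ amounts to resuming from a frontier with bound $\tau$.

**Lemma 1.** *Let $F\subseteq X_T(\sigma)$ contain every state that occurs as a tag in $\sigma$, and let $t=\sigma\oplus\tau$.*

*(i) Suppose no tag of $\tau$ lies in $F$. For every $s\notin F$ with $g_F(s)<\infty$, some path carrying $t$ arrives at $s$ with at least $\tau-g_F(s)$.*

*(ii) Let $\pi$ be a $t$-feasible path ending outside $F$. Let $\pi'$ be its maximal final segment outside $F$, and let $\gamma$ be the cost of $\pi$ up to the first state of $\pi'$. Then $\pi$ is $\sigma$-feasible, or $\pi'$ is never blocked when it arrives at its first state with $\tau-\gamma$.*

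*Proof.* Write $t=\sigma'\tau$, where $\sigma'$ is a prefix of $\sigma$. A path of cost $\gamma$ always carries $t[j{:}]-\gamma$ for some $j$. Hence an entry $t_j=(v,u)$ can be consumed only at $u$, and only at cost $\gamma_j=v-\varphi(h(u))$. Entries tagged $\bot$ are never consumed.

(i) Let $p(\gamma)$ be the length of the longest prefix of $t$ whose entries $t_j$ all have tags in $F$ and satisfy $\gamma_j\le\gamma$. Put $Z(\gamma)=t[p(\gamma)+1{:}]-\gamma$. Since $p$ is non-decreasing and at most $|\sigma'|$,
$$Z(\gamma+c)\le Z(\gamma)-c\qquad\text{and}\qquad Z(\gamma)\ge\tau-\gamma.$$

Follow a path that realizes $g_F(s)$. We show by induction that if it reaches $u$ at cost $\gamma$, then the largest bound $y$ with which any path arrives at $u$ is at least $Z(\gamma)$. This holds at the source. For the induction step, it suffices to show that for $u\in F$ the path arriving with $y$ also leaves with at least $Z(\gamma)$.

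That path is not blocked, because $u\in X_T(\sigma)\subseteq X_T(t)$. If nothing is consumed, we are done. Otherwise $y=t[j{:}]-\gamma_j$, where $t_j$ has tag $u$ and hence $j\le|\sigma'|$. All earlier entries were consumed at costs at most $\gamma_j$, and their tags lie in $F$. If $\gamma_j>\gamma$, then $p(\gamma)<j$ and $Z(\gamma)_1\ge t_j-\gamma>y_1$, which contradicts $y\ge Z(\gamma)$. So $\gamma_j\le\gamma$ and $p(\gamma)\ge j$. The path then leaves with $t[j+1{:}]-\gamma_j\ge Z(\gamma)$.

(ii) Suppose $\pi$ arrives at the first state of $\pi'$ with $t[j{:}]-\gamma$. If $j>|\sigma'|$, this is at most $\tau-\gamma$, and monotonicity gives the second alternative. Otherwise the tag of $t_j$ lies in $F\cup\{\bot\}$, so $t_j$ is not consumed on $\pi'$. Then $\pi$ inspects only $t_1,\dots,t_j$, which form a prefix of $\sigma$. ∎

### The Order of Weighted A\*

The *full task* has all states, floor 0, and the single source $s_0$ with cost 0. For this task we write $X(t)$.

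Imagine that WA\* ignores goals and runs until no state is open. Let $v_1,v_2,\dots$ list the reachable states in order of first expansion, and let $V_j=\{v_1,\dots,v_j\}$. The real run expands the states of $V_N$ and, if there is a solution, stops at the first goal $v_{N+1}$.

**Lemma 2.** *The sets $X(t)$ are exactly the sets $V_j$. Moreover, $v_{j+1}$ minimizes $g_{V_j}(s)+\eta(s)$ over $s\notin V_j$, and it is first selected with label $g_{V_j}(v_{j+1})$.*

*Proof.* Let the first $m$ expansions, including re-expansions, select $u_1,\dots,u_m$ with labels $\gamma_i$ and keys $\kappa_i=\gamma_i+\eta(u_i)$. Put $F=\{u_1,\dots,u_m\}$.

For a list of keys beginning with $\kappa_1,\dots,\kappa_m$, let $t^i$ consist of the keys in positions $i$ and later that no subsequent key exceeds. Either $t^i=t^{i+1}$ and its first entry exceeds $\kappa_i$, or $t^i$ is $\kappa_i$ followed by $t^{i+1}$. Hence $t^i\ge t^{i+1}$, and for $i\le m$:

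(∗) A path that arrives at $u_i$ with $t^i-\gamma_i$ leaves with $t^{i+1}-\gamma_i$.

First take the list $\kappa_1,\dots,\kappa_m$ and let $\sigma=t^1$. We claim that some $\sigma$-feasible path leaves $u_i$ with at least $t^{i+1}-\gamma_i$. For $i=1$ this is (∗). For $i>1$, the label $\gamma_i$ was set by some expansion $p<i$. By induction, a path arrives at $u_i$ with at least $t^{p+1}-\gamma_i\ge t^i-\gamma_i$, and (∗) applies. Thus $F\subseteq X(\sigma)$.

Now append to the list any key $\kappa$ smaller than the keys of all states that are open after expansion $m$. Then $t^1=\sigma\oplus(\kappa)$. We claim that every $t^1$-feasible path ends at some $u_i$ with $i\le m$ and leaves it with at most $t^{i+1}-\gamma_i$. If $m=0$, no path is feasible. Otherwise the claim holds for the path $(s_0)$ by (∗).

Suppose such a path continues from $u_i$ to $s$ without being blocked. Let $\gamma$ be the label of $s$ after expansion $i$. The path arrives with at most $t^{i+1}-\gamma$. There are two cases.

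- If $s$ is closed at that time, then $s=u_p$ and $\gamma=\gamma_p$ for some $p\le i$. The claim follows from $t^{i+1}\le t^{p+1}$.
- If $s$ is open, all keys in the list after position $i$ and before the next selection of $s$ are below $\gamma+\eta(s)$. The path is not blocked, so the first entry of $t^{i+1}$ is at least $\gamma+\eta(s)$. Therefore $s$ is next selected at some step $p\le m$, and $t^{i+1}=t^p$. Since $\gamma_p\le\gamma$, the claim follows from (∗) and monotonicity.

We conclude that $X(\sigma)=X(\sigma\oplus(\kappa))=F$. So every $V_j$ has the form $X(t)$. Because the sets $X(t)$ are nested and contain only reachable states, there are no others.

Finally, suppose expansion $m+1$ is the first expansion of $v_{j+1}$, so that $F=V_j$. If some $s\notin F$ had $g_F(s)+\eta(s)<\kappa_{m+1}$, we could take this key as $\kappa$. Lemma 1(i) would then give $s\in X(\sigma\oplus(\kappa))$, a contradiction. The label of $v_{j+1}$ is the cost of a path through $F$, so both remaining statements follow. ∎

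### High-Level Description of the Algorithm

Staircase search keeps a budget $b$ on the number of states and a budget $B$ on the number of bits in a heuristic value. For each pair of budgets, it finds the largest set $V_j$ that respects both and contains no goal. It then determines $v_{j+1}$ by Lemma 2, and either stops or doubles a budget. The work is done by a function *Locate*, whose contract needs three definitions.

- A task with floor $\lambda$ has *height* $d$ if all its states satisfy $h<\lambda+2^d$.
- An *oracle* $O$ is a downward-closed set of bounds that contains the empty bound. The *size* of $(T,O)$ is $k=\max_{t\in O}|X_T(t)|$. A bound in $O$ that attains this maximum is *maximal*.
- A bound is *proper* for $T$ if no state occurs twice as a tag and, for each prefix $q$, the set $X_T(q)$ has at least $|q|$ states and contains all states tagged in $q$.

**Contract.** *If $k\le b$, then Locate$(T,O)$ returns a proper maximal bound. It accesses $O$ only through membership queries on proper bounds of length at most $2k+1$.*

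Algorithm 1 gives the pseudo-code. The tasks $U$ and $D$ and the batch parameter $M$ are defined below. We prove the contract by induction on the height, for all values of $b$ at once.

**Algorithm 1: Staircase Search**

```
 1 function StaircaseSearch()
 2   b ← 1; B ← 1
 3   loop
 4     T ← full task restricted to h < 2^B (height B)
 5     O ← {t : X(t) has at most b states, no goal,
                and no state with h ≥ 2^B}
 6     Y ← X(Locate(T, O))
 7     if g_Y(s) = ∞ for all s ∉ Y: return "unsolvable"
 8     u ← state outside Y with least g_Y(u) + η(u)
 9     if u is a goal: return a path realizing g_Y(u)
10     if h(u) ≥ 2^B: B ← 2B  else: b ← 2b

11 function Split(T, O)
12   σ ← Locate(U, O)
13   τ ← Locate(D, {τ : σ ⊕ τ ∈ O})
14   return σ ⊕ τ

15 function Locate(T, O)
16   if T has height 0: return Flat(T, O)
17   κ ← least ι(s) + η_T(s) over the sources of T
18   if T has no source or (κ) ∉ O: return the empty bound
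19   low ← (κ); high ← ∞; a ← |X_T(low)|; z ← b
20   R ← a suspended call of Split on T
21   while a < z
22     e ← min(2a, ⌊(a + z)/2⌋)
23     P ← {q : q < high and |X_T(q)| ≤ e}
24     save R, then run it with oracle P until it ends,
         makes M·a more steps, or has M more queries answered
25     yes ← largest of low and the queries answered yes
26     no  ← smallest of high and the queries answered no
27     if no < high: cut no to at most e + 1 entries
28     if yes ∉ O: z ← e; restore R
29     else if no < high and no ∈ O: low ← no; restore R
30     else: low ← yes; high ← no
31           if R has ended: return its result
32     a ← |X_T(low)|
33   return low
```

### Tasks of Height Zero

At height 0, all keys $\eta_T(s)$ have the value $\varphi(\lambda)$. Start with $F_0=\emptyset$ and the empty bound $t^0$. Choose a state $u\notin F_j$ with least key $\kappa_{j+1}=g_{F_j}(u)+\eta_T(u)$, breaking ties by the state order. Set $F_{j+1}=F_j\cup\{u\}$ and $t^{j+1}=t^j\oplus(\kappa_{j+1})$. This is Dijkstra's algorithm with a particular tie-breaking rule.

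By Lemma 1(i) and induction, $F_j\subseteq X_T(t^j)$. Every prefix of $t^j$ is some $t^i$, and $|t^i|\le i$. Hence all these bounds are proper.

*Flat* uses exponential and binary search to find the largest $j$ for which $t^j$ exists and lies in $O$. It returns $t^j$. Since $j\le k$, it tests no index above $2k+1$.

It remains to show that $t^j$ is maximal. This is clear if $F_j$ contains every reachable state of $T$. Otherwise, any $t\in O$ above $t^j$ is below $t^{j+1}$, so it has the form $t^j\oplus\tau$ with $\tau_1<\kappa_{j+1}$. Consider a $t$-feasible path whose final segment outside $F_j$ begins at $u$ with cost $\gamma$. Each state of $F_j$ has a cheapest path inside $F_j$, so $\gamma\ge g_{F_j}(u)$. Hence $\tau-\gamma$ is blocked at $u$, and by Lemma 1(ii) the path is $t^j$-feasible.

### Splitting a Task

Let $T$ have floor $\lambda$ and height $d\ge1$, and put $\nu=\lambda+2^{d-1}$. *Split* solves two tasks of height $d-1$.

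- The *upper task* $U$ is $T$ with its floor raised to $\nu$. Let $\sigma$ be the bound found for it, and let $F=X_U(\sigma)$.
- The *lower task* $D$ consists of the states of $T$ outside $F$ with $h<\nu$. It has source costs $g_F$ and floor $\lambda$.

**Lemma 3.** *Assume the contract for height $d-1$, and let $(T,O)$ have size $k\le b$. Then Split satisfies the contract, and the sizes of its two calls add up to at most $k$.*

*Proof.* The floor affects only blocking, and carried bounds never increase. Thus a path is $t$-feasible in $U$ exactly if it is $t$-feasible in $T$ and arrives at its last state with a first entry of value at least $\varphi(\nu)$. In particular $X_U(t)\subseteq X_T(t)$. So the first call has size at most $k$, and its queries are proper for $T$.

If $\tau$ is proper for $D$, it has no tag in $F$. Lemma 1(i) and monotonicity then give
$$F\cup X_D(\tau)\subseteq X_T(\sigma\oplus\tau),\tag{1}$$
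and the union is disjoint. Every prefix of $\sigma\oplus\tau$ is a prefix of $\sigma$ or has the form $\sigma\oplus\tau'$ for a prefix $\tau'$ of $\tau$. Hence (1) shows that $\sigma\oplus\tau$ is proper for $T$.

The set $O'=\{\tau:\sigma\oplus\tau\in O\}$ is an oracle. A proper maximal bound for $(D,O')$ exists, by the induction hypothesis with budget $|S|$. So (1) shows that the second call has size at most $k-|F|$. The contract therefore applies to it with budget $b$, and its queries reach $O$ with length at most $|F|+2(k-|F|)+1\le2k+1$.

Let $\tau^*$ be its result. We show $X_T(t)\subseteq X_T(\sigma\oplus\tau^*)$ for all $t\in O$. This is clear for $t\le\sigma$. Otherwise $t=\sigma\oplus\tau$ with $\tau\in O'$, and $X_U(t)=F$ because $\sigma$ is maximal.

Take $s\in X_T(t)\setminus F$ and a $t$-feasible path to $s$ that arrives at each of its states with the largest possible bound. Its states in $F$ are exactly those at which the first entry has value at least $\varphi(\nu)$, so they form an initial segment. The remaining states have $h<\nu$ and form a path of $D$. Its first state $u$ is reached at cost at least $g_F(u)$. Lemma 1(ii) now gives
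$$s\in X_T(\sigma)\cup X_D(\tau)\subseteq X_T(\sigma)\cup X_D(\tau^*)\subseteq X_T(\sigma\oplus\tau^*).\qquad∎$$

### Predicting the Oracle

Using *Split* recursively would be correct, but the number of queries could double with every level. *Locate* therefore answers the queries of *Split* itself, using a guess $e$ for the size $k$. We call one iteration of its loop a *batch*. Because $O$ is downward closed, two real queries suffice to check a whole batch. A batch *fails* in line 28 or 29 and is *committed* in line 30.

The loop maintains three invariants.

1. The bound *low* is proper and lies in $O$, and $a=|X_T(\mathit{low})|\le k\le z$.
2. The bound *high* is $\infty$ or lies outside $O$.
3. In the history of $R$, all queries answered yes are at most *low*, and all queries answered no are at least *high*. In particular, all these answers agree with $O$.

Since $a\le e<z$, the set $P$ in line 23 is an oracle that contains *low* and excludes *high*. It agrees with every answer $R$ has received. Thus **the execution of $R$ up to the end of a batch is an initial part of Split$(T,P)$**, and $(T,P)$ has size between 1 and $e\le b$.

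By Lemma 3, all queries in the batch are proper and have length at most $2e+1$. We have $|X_T(\mathit{yes})|\le e$. If $\mathit{no}<\mathit{high}$, then $|X_T(\mathit{no})|>e$, and by properness this remains true after line 27. The queries to $O$ are therefore proper and have length at most $e+1\le2k+1$.

Each outcome preserves the invariants. In line 28, every bound in $O$ is below *yes*, so $k\le e$. In line 29, *low* increases within $O$, and $a$ rises above $e$. In line 30, *yes* lies in $O$ and *no* does not, so every answer in the batch was correct.

A result returned in line 31 is therefore the result of Split$(T,O)$. If the loop ends instead, then $a=k$ and *low* is maximal. This establishes the contract, apart from termination, which follows from Lemma 4 below.

### Storing Searches

We keep all data in balanced search trees made persistent by path copying [Driscoll et al., 1989]. A suspended call then consists of $O(B)$ stack frames, each holding a constant number of values and pointers. It can be saved or restored in $O(B)$ time, together with any calls that it has saved itself.

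A *step* consists of at most one expansion, $O(\beta)$ tree and black-box operations, and $O(B)$ time for the stack and its step counters. The steps of a call include those of its subcalls, but not the steps its caller spends answering its queries.

A task is stored as its floor, its height, a tree of removed states, and a tree of sources ordered by heuristic value. Each subtree of sources records the minima of $\iota(s)$ and of $\iota(s)+\eta(s)$. The source with least $\iota(s)+\eta_T(s)$ is then found by two range queries, one for $h<\lambda$ and one for $\lambda\le h<\lambda+2^d$.

To compute $X_T(q)$, we extract only the sources with $\iota(s)+\eta_T(s)\le q_1$, and we queue a state only if the path to it is not blocked. Every queued state thus belongs to $X_T(q)$. Entries after the first $\bot$ are irrelevant and can be ignored. For proper $q$, the remaining tags are distinct, so carried bounds can be compared by their first entries.

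Consequently, computing $X_T(q)$ takes $O(1+|X_T(q)|)$ steps, and testing $|X_T(q)|\le e$ takes $O(1+e)$ steps. Building $D$ takes $O(1+|F|)$ steps: we run Dijkstra's algorithm inside $F$, remove $F$, and update the source costs of its successors.

### Computational Complexity

Let $\ell=\lfloor\log_2b\rfloor+1$ and $M=20K(B+1)\ell$, where $K\ge1$ is a sufficiently large integer constant.

**Lemma 4.** *On a task of height $d\le B$ with size $k\le b$, Locate makes at most $\ell M$ queries. It takes $O(1)$ steps if $k=0$, and at most $K(d+1)\ell Mk$ steps otherwise.*

*Proof.* We use induction on $d$. All constants hidden by $O$-notation are independent of $K$. The case $k=0$ is immediate. *Flat* makes at most $2\ell+1$ queries and takes $O(\ell k)$ steps, which settles $d=0$.

Let $d\ge1$. By Lemma 3 and the induction hypothesis, *Split* on an oracle of size $k'$ with $1\le k'\le b$ makes at most $2\ell M$ queries. Including the construction of $D$ and the translation of queries, it takes at most
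$$Kd\,\ell Mk'+O(\ell Mk')\le K(d+1)\ell Mk'\tag{2}$$
steps.

*Failed batches.* A failure in line 28 at least halves $z-a$. A failure in line 29 either at least halves $z-a$ or more than doubles $a$. Since $a$ never decreases and $z$ never increases, at most $2\ell$ batches fail.

*Committed batches.* Together these form an initial part of Split$(T,O)$. Hence at most $2\ell$ of them reach the limit of $M$ queries, and at most one ends the call.

Consider those that reach the step limit and begin with $2^i\le a<2^{i+1}$. Each contains at least $M2^i$ steps. They all belong to an execution of Split$(T,P)$, where $P$ is the oracle used in the last of them. Its size is at most $e<2^{i+2}$. By (2), there are at most $4K(d+1)\ell$ such batches for each of the $\ell$ values of $i$.

*Queries.* There is one initial query and there are at most two per batch. The total is at most
$$1+2\bigl(4\ell+1+4K(d+1)\ell^2\bigr)\le19K(B+1)\ell^2\le\ell M.$$

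*Steps.* By (2), the committed steps of $R$ number at most $Kd\,\ell Mk+O(\ell Mk)$. Answering its at most $2\ell M$ committed queries takes $O(k)$ steps each. A failed batch takes $O(Mk)$ steps including its predictions, so all failures together take $O(\ell Mk)$. The remaining work is $O(k)$ for each of at most $\ell M$ batches. The sum is $Kd\,\ell Mk+O(\ell Mk)$, which is within the claimed bound for large enough $K$. ∎

**Theorem 1.** *Let action costs be non-negative reals, let $h:S\to\mathbb N_0$ be arbitrary, and let $\varphi$ be strictly increasing. Suppose WA\*, with priority $g+\varphi(h)$ and a fixed tie-breaking order, expands $N$ distinct states, all with $h<H$. Then staircase search, without knowing $N$ or $H$, returns a solution with the same goal state and the same cost, or correctly reports that none exists. It makes*
$$O(N\log^2N\log^2H)$$
*expansions. Its runtime is at most this quantity times $O(\beta\log(\beta N\log H)+\log H)$.*

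*Proof.* The set $O$ in line 5 is an oracle, and $X_T(t)=X(t)$ for $t\in O$. By Lemma 2 and the contract, $Y$ is the largest set $V_j$ with at most $b$ states, no goal, and no state with $h\ge2^B$. If line 7 applies, no goal is reachable. Otherwise $u=v_{j+1}$ by Lemma 2. If $u$ is a goal, WA\* stops at $u$ with cost $g_Y(u)$.

If $u$ is not a goal, WA\* expands it. Thus $B$ is doubled only when $2^B<H$, and $b$ is doubled only when $b=|Y|<N$. At the end, $B=O(\log H)$ and $b\le\max(1,2N)$.

A query to $O$ takes $O(b)$ steps, as do lines 7–10. By Lemma 4, one iteration takes $O(B\ell Mb)=O(B^2\ell^2b)$ steps. This expression at least doubles from each iteration to the next, so its final value bounds the total up to a constant. All trees have $O(\beta Bb)$ elements, which gives the cost per step. ∎

For admissible $h$ and $w\ge1$, weighted A\* selects only states with $g+wh\le wC^*$ [Pearl, 1984]. Staircase search therefore finds a solution of cost at most $wC^*$ with $O(N\log^2N\log^2C^*)$ expansions, whether or not $h$ is consistent.

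For $w=1$ we have $N\le S_+$. Our bound has more logarithmic factors than that of EBGS. In exchange, it retains whatever A\* saves by tie-breaking, and it does not depend on the precision of the action costs.

## 4 Other Priority Functions

Suboptimal search also uses nonlinear priorities $\Phi(g,h)$, such as $h/(C-g)$ in potential search [Stern et al., 2011]. Focal search [Pearl and Kim, 1982] selects by a secondary heuristic among the open states whose $g+h$ is within a factor $w$ of the minimum. We consider both kinds of search with reopening, and show that Theorem 1 does not extend to them under the following assumption [Lincoln et al., 2018; Probst Gutenberg et al., 2020].

**$k$-Cycle Hypothesis.** *For every $\varepsilon>0$ there is a $k$ such that no randomized algorithm on a word RAM with $O(\log m)$-bit words detects $k$-cycles in directed $m$-edge graphs in time $O(m^{2-\varepsilon})$.*

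Let $\rho=\Phi_h/\Phi_g$ be the ratio of the partial derivatives, that is, the rate at which $\Phi$ trades $h$ against $g$. Call $\Phi$ *curved* if it is non-decreasing in both arguments and, near some point $(g_0,h_0)$ with positive coordinates, it is twice continuously differentiable with $\Phi_g>0$, $\Phi_h>0$ and $\partial\rho/\partial g\ne0$. We assume that $\Phi$ can be evaluated to $p$ bits in time polynomial in $p$.

**Theorem 2.** *Assume the $k$-cycle hypothesis, and let $N$ be the number of distinct states expanded by one of the following searches:*

*(a) best-first search with a fixed curved priority, where the heuristic may be inadmissible;*

*(b) focal search with $w=2$, $h=0$ and an arbitrary secondary heuristic.*

*Then for no $\varepsilon>0$ is there a randomized BBHS algorithm on the word RAM that finds a solution, of any cost, in time $O(N^{2-\varepsilon})$ on all solvable instances. This holds even for $\beta=2$ and fixed-point numbers with $O(\log N)$ bits.*

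The construction re-enters one graph from ever cheaper sources, as in the lower bounds for incremental shortest paths of Probst Gutenberg et al. [2020]. We add exits that a best-first search takes only from the matching source.

*Proof.* We first apply color coding [Alon et al., 1995] to a graph with $m$ edges and no isolated vertices. Color the vertices randomly with $0,\dots,k-1$, and keep the edges from color $i$ to color $i+1 \bmod k$. Split the $i$-th vertex of color 0 into $p_i$, with its outgoing edges, and $q_i$, with its incoming edges. Pad to $n=2m$ pairs, and reduce out-degrees to two using binary trees. The resulting graph $G$ has size $O(n)$.

Call $i$ a *hit* if $p_i$ reaches $q_i$. A hit implies a $k$-cycle, and a $k$-cycle yields a hit with probability at least $k^{-k}$.

*The state space.* The edges of $G$ have cost 0. There is a transition of cost $\hat g$ from $s_0$ to $r_1$, followed by a zero-cost path $r_1,\dots,r_{n+1}$. For $i\le n$, there is a transition from $r_i$ to $p_i$ of cost $a_i-\hat g$, where $a_1>\dots>a_n\ge\hat g$. Each $q_j$ has a transition of cost $c_j\ge0$ to an *exit* $x_j$. The exit is followed by a zero-cost chain of $n$ states, and the last of these is a goal exactly if $j$ is a hit.

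*Phase $i$* begins with the expansion of $r_i$. We will choose the numbers so that:

1. States of $G$ and of the chains are preferred to $r_{i+1}$ in every phase $i$.
2. An exit $x_j$ with label $a_i+c_j$ is preferred to $r_{i+1}$ if $i=j$. If $i\ne j$, it is not selected with this label before $r_{n+1}$.

In phase $i$, the search then gives the label $a_i$ to the states of $G$ reachable from $p_i$. It enters no chain until the phase of the first hit, and in that phase it follows a chain to a goal. So if there is a hit, $N=\Theta(n)$.

*The reduction.* We can simulate the black box without knowing the hits. Only the goal test at the end of a chain takes more than constant time. We answer it by searching $G$ in time $O(n)$ and remember the result. A BBHS algorithm must expand the $n$ preceding states before it can make this test, so the simulation has constant-factor overhead.

Suppose an algorithm as in the theorem exists, with $\varepsilon<1$ without loss of generality. Running it for $O(n^{2-\varepsilon})$ time and checking its output detects a hit. A constant number of random colorings then detects $k$-cycles in time $O(m^{2-\varepsilon})$ for every $k$, contrary to the hypothesis. It remains to choose the numbers.

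*Numbers for (a).* Let $\theta_0=\Phi(g_0,h_0)$. Near $(\theta_0,h_0)$, define $L$ by $\Phi(L(\theta,h),h)=\theta$. Implicit differentiation gives $L_\theta>0$, $L_h=-\rho$ and $L_{\theta h}=-\rho_g/\Phi_g\ne0$. Fix a nearby point $(\hat g,\hat h)$ with dyadic $\hat g<g_0$ and $\Phi(\hat g,\hat h)=\theta_0$. Then fix a sufficiently small constant $\omega>0$.

Give $r_2,\dots,r_{n+1}$ decreasing heuristic values within $\omega$ of $\hat h$, spaced $\Theta(1/n)$ apart. The priorities $\theta_i$ of the states $r_{i+1}$ then decrease in steps of $\Theta(1/n)$. Give the exits monotone heuristic values $h_1,\dots,h_n$ within $\omega$ of $h_0$, also spaced $\Theta(1/n)$ apart. All other states have $h=0$. Define
$$E(i,j)=L(\theta_i,h_j),\qquad \Delta_i(j)=E(i+1,j)-E(i,j)<0.$$
Because $L_{\theta h}\ne0$, we can choose the direction of the sequence $h_j$ so that $\Delta_i(j+1)\ge\Delta_i(j)+\delta$ for all $i,j<n$, where $\delta=\Theta(1/n^2)$. Set
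$$a_1=\frac{\hat g+g_0}2,\qquad a_{i+1}=a_i+\Delta_i(i)+\frac\delta2,\qquad c_j=E(j,j)-a_j-\frac\delta4.$$

The $a_i$ decrease, since $\Delta_i(i)+\delta\le\Delta_i(i+1)<0$. Also $a_i=a_1+O(\omega)$ and $a_i+c_j=g_0+O(\omega)$. For small $\omega$, all costs are therefore non-negative, and every state with $h=0$ has priority below $\theta_n$. This gives property 1.

The quantity $a_i+c_j-E(i,j)+\delta/4$ is zero for $i=j$. For $i>j$ and for $i<j$ it equals, respectively,
$$\sum_{l=j}^{i-1}\Bigl(\Delta_l(l)-\Delta_l(j)+\frac\delta2\Bigr)\qquad\text{and}\qquad\sum_{l=i}^{j-1}\Bigl(\Delta_l(j)-\Delta_l(l)-\frac\delta2\Bigr).$$
Every summand is at least $\delta/2$. Thus $\Phi(a_i+c_j,h_j)$ is below $\theta_i$ if $i=j$ and above $\theta_i$ otherwise. As the $\theta_i$ decrease, property 2 follows.

Both properties survive errors of $\delta/16$ in each $a_i$ and $c_j$. So $O(\log n)$ bits suffice, and bisection computes all numbers in time $n\,\mathrm{polylog}\,n$.

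*Numbers for (b).* Let $\hat g=n$, $a_i=2n-i$ and $c_j=j$. The secondary heuristic is $2(n-i)+2$ on $r_{i+1}$, $2(n-j)+1$ on $x_j$, and 0 on $G$ and the chains. Add a dead-end successor of $s_0$ with cost $n$ and secondary value $2n+3$. It keeps the minimum $f$-value at $n$, so the eligible states are those with label at most $2n$.

An exit with label $a_i+c_j$ is eligible exactly if $i\ge j$. In a phase $i'\ge i$, it beats $r_{i'+1}$ exactly if $i'\le j$. Both hold exactly when $i=i'=j$, which is property 2. The states of $G$ and of an entered chain are eligible, which gives property 1. ∎

The two theorems together classify the efficiently computable priorities that are twice continuously differentiable with positive partial derivatives on $[0,\infty)^2$. If $\partial\rho/\partial g$ is nonzero somewhere, then $\Phi$ is curved and Theorem 2 applies. Otherwise $\rho$ depends only on $h$. With $\varphi(h)=\int_0^h\rho$, the function $\Phi$ is then constant along each curve $g+\varphi(h)=\text{const}$. It therefore orders states exactly as $g+\varphi(h)$ does, and Theorem 1 applies, with unit-cost arithmetic on the values of $\varphi$.

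## 5 Conclusions

For integer-valued heuristics and fixed tie-breaking, the solution cost of weighted A\* can be obtained with a number of expansions within a factor $O(\log^2N\log^2H)$ of the number of distinct states it expands. Neither consistency nor admissibility is required. Under the $k$-cycle hypothesis, the form $g+\varphi(h)$ is exactly what makes near-linear runtime possible among smooth priorities with positive partial derivatives.

These are worst-case results. We have not evaluated the algorithm experimentally, and its overhead is large, although interleaving it with WA\* limits any slowdown to a constant factor. It remains open how many of the logarithmic factors are necessary, and whether the dependence on $H$ can be removed altogether.
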